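# Successive Refinement of Shannon Cipher System Under Causal Disclosure: Exact Regions in Three Cases and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Bai and Zhou formulated a two-layer Shannon cipher system with causal disclosure and gave an outer bound on its rate-key-payoff region. We ask how far that bound can be improved, for finite alphabets and deterministic codes in which both encoders know the first key. We prove a stronger outer bound and show that it is the exact region, for every memoryless source and all payoff functions, in three cases: (i) the source and the coarse reconstruction are disclosed noiselessly, at arbitrary rates; (ii) the coarse reconstruction is disclosed noiselessly and the second message rate is at least the source entropy; (iii) the source is not disclosed and both message rates are at least the source entropy. The earlier bound can permit a first key rate of zero where the full source entropy is required. In the achievability part, each block borrows key from the block that follows it. Finally, a ternary example shows that neither outer bound is tight in general when the source is disclosed and the coarse reconstruction is hidden, even with unlimited message rates.

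## I. Introduction

In the Shannon cipher system [2], a transmitter uses a secret key to describe a source over a public channel. Yamamoto [3] measured secrecy by the distortion forced on an eavesdropper. Schieler and Cuff [4] observed that this guarantee can collapse once the eavesdropper sees a few source symbols. They therefore let her observe the past of the source and of the reconstruction through memoryless channels. For this *causal disclosure* model with one receiver and randomized codes, they found the optimal tradeoff among message rate, key rate and payoff.

Less is known with several receivers. Cuff [5] obtained inner and outer bounds for a cascade with one key and one adversary. Satpathy and Cuff [6] solved a cascade problem in which all actions must be independent of the public messages. Wu, Bai and Zhou [1, Section VI] introduced a successive refinement model with two messages, two nested keys and two eavesdropping estimators. The first estimator sees only the first layer, and the second sees both. They proved an outer bound [1, Lemma 8] and used it in a converse for maximal leakage. They gave no achievability result for general payoffs, and we know of none in later work.

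The natural scheme encrypts each layer with its own share of the key. This can be wasteful. Let $X^n$ be uniform bits and send $X^n\oplus K_1$. Let the first decoder output $Y_i=X_i$ and the second output $Z_i=X_{i+1}$. An observer of the message and the past of $(X,Y)$ cannot predict $Y_i$. An observer who also sees the past of $Z$ learns $Y_i$ in advance, but cannot predict $Z_i$. Thus one key bit does two jobs. We show that such reuse is possible for general distributions, and that it is optimal in the three cases above.

### A. Main Contributions

All results are for the deterministic codes of Definition 1. Theorem 1 gives inner and outer bounds for arbitrary disclosure channels. The outer bound strengthens [1, Lemma 8] by an auxiliary variable for the part of the refinement that does not depend on the second key, and by a constraint that couples the first key rate with the second message rate.

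Theorem 2 shows that the bounds meet in cases (i)–(iii). In particular, it solves the problem with full disclosure at all rates. Theorem 3 gives the counterexample. When each signal is either fully disclosed or hidden and both message rates are at least the source entropy, these results identify exactly the disclosure patterns for which the new bound is always tight: six of the eight (Corollary 4).

We build on several known ideas. The converse identifies the eavesdropper's auxiliaries as in [4], [1]. Within a block we use the random binning method of Yassaee, Aref and Gohari [7], and we extract key by hashing as in secret key agreement [8]. Chia and El Gamal [9] use key generated in one block to protect the next, and Gossner, Hernández and Neyman [10] use current actions to signal a future block. In our scheme, a block is protected by information about the *next* block that the second eavesdropper is meant to learn anyway.

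### B. Organization of the Rest of the Paper

Section II gives the model and Section III the results. Sections IV and V prove the two parts of Theorem 1. Section VI proves Theorems 2 and 3, and Section VII lists what remains open.

## II. Problem Formulation and Definitions

### Notation

All alphabets are finite and logarithms are in base 2. We write $[n]=\{1,\dots,n\}$ and $\{x\}^+=\max\{x,0\}$. Juxtaposed variables denote tuples, and $|J|$ is the length of a bit string $J$. The index $\iota$ is uniform on $[n]$ and independent of the system. We write $Y,Z$ for the reconstructions called $\hat X_1,\hat X_2$ in [1].

### A. Problem Formulation

The source $X^n$ is i.i.d. with law $P$. The keys $K_1,K_2$ are uniform strings of at most $nr_1$ and $nr_2$ bits. The source and the two keys are mutually independent.

**Definition 1.** An $(n,R_1,R_2,r_1,r_2)$-code consists of deterministic maps
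$$
\begin{aligned}
M_1&=f_1(X^n,K_1),& Y^n&=\phi_1(M_1,K_1),\\
M_2&=f_2(X^n,K_1,K_2),& Z^n&=\phi_2(M_1,M_2,K_1,K_2),
\end{aligned}
$$
where $M_j$ takes at most $2^{nR_j}$ values.

The description in [1, Section II] gives $K_1$ to both encoders, although the domain of $f_2$ displayed there omits it. We follow the description. Our achievability proof uses $K_1$ at $f_2$. Our outer bound and Theorem 3 hold under either reading.

Three independent memoryless channels produce $W_{0,i}$ from $X_i$, $W_{1,i}$ from $Y_i$, and $W_{2,i}$ from $Z_i$. Put
$$A_i=(W_{0,i},W_{1,i}),\qquad B_i=(W_{0,i},W_{1,i},W_{2,i}).$$
At time $i$, Eve 1 observes $(M_1,A^{i-1})$ and Eve 2 observes $(M_1,M_2,B^{i-1})$. Both know the code.

### B. Definitions of Payoffs and the Optimal Region

Fix positive payoff functions $\pi_1(x,y,c_1)$ and $\pi_2(x,y,z,c_2)$, where $c_1,c_2$ are the eavesdroppers' actions. For an observation $E$ jointly distributed with $(X,Y,Z)$, let
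$$\Phi_1(E)=\min_h\mathbf E\,\pi_1(X,Y,h(E)),\qquad \Phi_2(E)=\min_h\mathbf E\,\pi_2(X,Y,Z,h(E)).$$
Enlarging $E$ cannot increase $\Phi_j$. Adding an observation that is conditionally independent of $(X,Y,Z)$ given $E$ leaves $\Phi_j$ unchanged. Changing the joint law by $\eta$ in total variation changes $\Phi_j$ by at most $\eta\max\pi_j$. For sequences, $\Phi_j$ always refers to the triple $(X_\iota,Y_\iota,Z_\iota)$.

**Definition 2.** The region $\mathcal S$ is the closure of the set of tuples $(R_1,R_2,r_1,r_2,\Pi_1,\Pi_2)$ for which some $(n,R_1,R_2,r_1,r_2)$-code satisfies
$$\Phi_1(\iota,M_1,A^{\iota-1})\ge\Pi_1,\qquad \Phi_2(\iota,M_1,M_2,B^{\iota-1})\ge\Pi_2 .$$

Repeating a code with independent keys preserves its rates and payoffs, so this agrees with the asymptotic formulation in [1, Definition 6].

The outer bound of [1, Lemma 8], which we call $\mathcal S^{\rm WBZ}$, consists of the tuples satisfying
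$$
\begin{aligned}
R_1&\ge I(X;U_1V_1),& R_1+R_2&\ge I(X;U_1U_2V_1V_2),\\
r_1&\ge I(A;V_1|U_1),& r_1+r_2&\ge I(B;V_1V_2|U_1U_2),\\
\Pi_1&\le\Phi_1(U_1),&\Pi_2&\le\Phi_2(U_1U_2)
\end{aligned}\tag{1}
$$
for some finite auxiliaries with Markov chains $X-U_1V_1-Y$ and $X-U_2V_2-Z$. Our examples respect the cardinality bounds stated there.

The examples use the following device. A polytope $\mathcal Q$ of distributions can be described by finitely many inequalities $\mathbf E_Q[g_c]\ge0$, where $|g_c|\le1$ and one $g_c$ is identically zero. We say that the payoff $\pi(\cdot,c)=2+g_c$ *enforces* $\mathcal Q$. It satisfies $\min_c\mathbf E_Q\pi(\cdot,c)\le2$, with equality exactly when $Q\in\mathcal Q$.

## III. Main Results

### A. Bounds for Arbitrary Disclosure Channels

In single-letter expressions $X\sim P$, and $A,B$ are generated from $(X,Y,Z)$ by the disclosure channels, conditionally independently of the auxiliaries. No other Markov condition is imposed.

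Let $\mathcal S^{\rm out}$ be the set of tuples such that, for some $P_{UYVGZ|X}$,
$$
\begin{align}
R_1&\ge I(X;UY),\tag{2a}\\
R_1+R_2&\ge I(X;UYVGZ),\tag{2b}\\
R_2&\ge I(X;Z|UYVG)\quad\text{(imposed only if }W_0=X),\tag{2c}\\
r_1&\ge I(Y;A|U),\tag{2d}\\
r_1&\ge I(YG;B|UV),\tag{2e}\\
r_1+r_2&\ge I(YGZ;B|UV),\tag{2f}\\
r_1+R_2&\ge I(YVGZ;A|U),\tag{2g}\\
\Pi_1&\le\Phi_1(U),\qquad\Pi_2\le\Phi_2(UV).\tag{2h}
\end{align}
$$
Let $\mathcal S^{\rm in}$ be the set of tuples such that, for some $P_{UTYVGZ|X}$,
$$
\begin{align}
R_1&\ge I(X;UTY),\tag{3a}\\
R_1+R_2&\ge I(X;UTYVGZ),\tag{3b}\\
R_2&\ge I(X;Z|UTYVG),\tag{3c}\\
r_1&\ge I(TY;A|U),\tag{3d}\\
r_1&\ge I(YG;B|UTV),\tag{3e}\\
r_1+r_2&\ge I(YGZ;B|UTV),\tag{3f}\\
r_1+R_2&\ge I(TY;A|U)+I(X;VGZ|UTY),\tag{3g}\\
\Pi_1&\le\Phi_1(U),\qquad\Pi_2\le\Phi_2(UTV),\tag{3h}\\
r_1&\ge I(Y;VB|UT).\tag{3i}
\end{align}
$$
All rates are nonnegative.

**Theorem 1.** For every source, all disclosure channels and all payoff functions,
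$$\mathcal S^{\rm in}\subseteq\mathcal S\subseteq\mathcal S^{\rm out}\subseteq\mathcal S^{\rm WBZ}.$$
In $\mathcal S^{\rm out}$ it suffices to take $|\mathcal U|\le|\mathcal X|+9$, $|\mathcal V|\le|\mathcal X||\mathcal Y|+6$ and $|\mathcal G|\le|\mathcal X||\mathcal Y||\mathcal Z|+5$.

The first two inclusions are proved in Sections IV and V. For the third, take $(U_1,U_2,V_1,V_2)=(U,V,Y,Z)$ in (1).

**Remark 1.** In the scheme, $U$ is conceded to both eavesdroppers, while $T$ and $V$ are conceded only to Eve 2. The first decoder recovers $T$ but need not recover $V$. The variable $G$ is a part of the refinement that $f_1$ can compute without $K_2$.

### B. Exact Regions

**Theorem 2.** Let the source and the payoff functions be arbitrary. In each of the following cases, a tuple lies in $\mathcal S$ if and only if it lies in $\mathcal S^{\rm out}$:

- (i) $W_0=X$ and $W_1=Y$;
- (ii) $W_1=Y$ and $R_2\ge H(X)$;
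- (iii) $W_0$ is constant and $R_1,R_2\ge H(X)$.

Rates and disclosure channels not mentioned in a case are arbitrary.

The proof is in Section VI-A.

**Remark 2.** Under full disclosure with $G$ constant, the total key rate in (2f) is $H(YZ|UV)$. Paying for the two layers separately would cost $H(Y|U)+H(Z|UYV)$. The difference, $I(V;Y|U)$, is the rate borrowed from the next block. The example in Section I has $V=X$, and borrowing halves its total key rate.

**Remark 3.** The gap between $\mathcal S$ and $\mathcal S^{\rm WBZ}$ is unbounded, even under full disclosure. Let $Y$ be constant and $\pi_1\equiv2$, and let $\pi_2$ enforce a single law $P_{XZ}$ with first marginal $P$. Take $R_1\ge H(X)$, $r_2\ge H(Z)$ and $\Pi_1=\Pi_2=2$. Then (1) permits $r_1=0$ for every $R_2$, with $V_2=Z$ and the other auxiliaries constant. By Theorem 2(i), the true minimum is
$$r_1=\min\{I(XZ;G):\ I(X;Z|G)\le R_2\}.\tag{4}$$

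To see this, note that $\Pi_2=2$ makes $UV$ independent of $XZ$. So (2c) and (2e) give the lower bound, with $UVG$ in the role of $G$. Conversely, for constant $U,V$, these two inequalities imply all the others.

The quantity (4) is the relaxed common information [11], [12], and it equals Wyner's common information at $R_2=0$. For $Z=X$ and $R_2=0$ it is $H(X)$.

### C. Large Message Rates

When $R_1,R_2\ge H(X)$, constraints (2a)–(2c) hold automatically. Also (2g) follows from (2d), since $I(VGZ;A|UY)\le H(X)$. A constant $G$ is then optimal, and $\mathcal S^{\rm out}$ reduces to
$$
\begin{gathered}
r_1\ge\max\{I(Y;A|U),\,I(Y;B|UV)\},\qquad r_1+r_2\ge I(YZ;B|UV),\\
\Pi_1\le\Phi_1(U),\qquad\Pi_2\le\Phi_2(UV).
\end{gathered}\tag{5}
$$

**Remark 4.** The term $I(Y;B|UV)$ has no counterpart in (1). Let $X$ and $W_1$ be constant, $W_2=Z$ and $\pi_1\equiv2$. Let $\pi_2$ enforce that $Y=Z$ is uniform on $[q]$. At $\Pi_1=\Pi_2=2$, the bound (1) permits $(r_1,r_2)=(0,\log q)$, whereas (5) requires $r_1\ge\log q$.

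The next result shows that (5) is not always achievable.

**Theorem 3.** Let $\mathcal X=\mathcal Y=\mathcal Z=[3]$ and let $P$ be uniform. Let $W_0=X$, let $W_1$ be constant, and let the channel from $Z$ to $W_2$ be arbitrary. There are payoff functions such that, for all $R_1,R_2\ge\log3$,
$$(R_1,R_2,1,0,2,2)\in\mathcal S^{\rm out}\setminus\mathcal S .$$

The proof is in Section VI-B. The theorem includes the disclosure pattern used in [1], where only the source is disclosed. Combining it with Theorem 2(ii) and (iii) gives a classification.

**Corollary 4.** Fix one of the eight patterns in which each of $X,Y,Z$ is either disclosed noiselessly or not disclosed. The inequalities (5) describe the part of $\mathcal S$ with $R_1,R_2\ge H(X)$ for all alphabets, sources and payoff functions if and only if $Y$ is disclosed or $X$ is not.

## IV. Achievability Proof of Theorem 1

Fix a tuple and a distribution satisfying (3). Fix $\epsilon>0$ and a number of blocks $\ell$. Each block has length $n$, and $o(1)$ refers to $n\to\infty$. Put
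$$\langle h\rangle=\lfloor n\{h-\epsilon\}^+\rfloor,\qquad \xi=(\iota,X_\iota,Y_\iota,Z_\iota).$$

Two laws are *close* if their total variation distance is $o(1)$. Variables are *nearly independent* if their joint law is close to the product of their marginals. A bit string $J$ is *nearly uniform given* $E$ if the law of $(J,E)$ is close to the product of the uniform law and the law of $E$. By the triangle inequality, if $J$ is nearly uniform given $E$ and $J'$ is nearly uniform given $(J,E)$, then $(J,J')$ is nearly uniform given $E$.

### A. Random Binning Lemmas

In Sections IV-A and IV-B, $(X,U,T,Y,V,G,Z,B)^n$ is i.i.d. Let $L$ be one component and $C$ a tuple of components. The lemmas are variants of standard facts [7].

**Lemma 5.** Let $J$ be the image of $L^n$ under a uniformly random map into $\{0,1\}^k$. On average over the map:

- (a) if $k\le\langle H(L|C)\rangle$, then $J$ is nearly uniform given $(C^n,\xi)$;
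- (b) if $k\ge n(H(L|C)+\epsilon)$, then $L^n$ can be decoded from $(J,C^n)$ with error probability $o(1)$.

*Proof.* Part (b) is the Slepian–Wolf theorem, in the form of [7, Lemma 1].

For (a), put $h=H(L|C)$. The case $k=0$ is trivial, so assume $k\le n(h-\epsilon)$. The conditional law $q$ of $L^n$ given $(C^n,\xi)$ satisfies
$$q(l^n)\le\prod_{j\ne\iota}P_{L|C}(l_j|C_j).$$
By the law of large numbers, deleting the sequences with $q(l^n)>2^{-n(h-\epsilon/2)}$ removes expected mass $o(1)$. The remaining mass in each bin has the same mean, and variance at most $2^{-k-n(h-\epsilon/2)}$. The standard deviations of the $2^k$ bins therefore sum to at most $2^{-n\epsilon/4}$. ∎

**Lemma 6.** Let $\Sigma$ be a function of $L^n$ with $\langle H(L|C)\rangle$ bits that is nearly uniform given $C^n$. Let $\Sigma'$ and $\Omega$ be uniform strings of lengths $|\Sigma|$ and $\lceil3n\epsilon\rceil$, independent of each other and of $C^n$. There is a map $g$ such that the law of $(C^n,\Sigma',g(C^n,\Sigma',\Omega))$ is close to that of $(C^n,\Sigma,L^n)$.

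*Proof.* Call $l^n$ typical for $c^n$ if $P(l^n|c^n)\ge2^{-n(H(L|C)+\epsilon)}$. Atypical sequences have probability $o(1)$. Let $m(c^n,\sigma)$ count the typical sequences in bin $\sigma$. Then $\mathbf E\,m(C^n,\Sigma')\le2^{2n\epsilon+1}$.

Round the probabilities $P(l^n|c^n,\sigma)$ of typical sequences down to multiples of $2^{-|\Omega|}$. Let $g$ realize the rounded values and assign the leftover mass arbitrarily. The expected rounding loss is at most $2^{1-n\epsilon}$. Since the laws of $(C^n,\Sigma)$ and $(C^n,\Sigma')$ are close, the claim follows. ∎

### B. Codebook Design

Order the layers as $U,T,Y,V,G,Z$. For a layer $L$, let $L^-$ be the tuple of earlier layers. Let $J_L$ be a hash of $L^n$ with $t_L$ bits, where
$$t_L=\lceil n(H(L|L^-)+\epsilon)\rceil,\qquad a_L=\langle H(L|XL^-)\rangle .$$
The first $a_L$ bits of $J_L$ form the *seed* $\Sigma_L$. The first $p_L$ bits will be left unencrypted, where $p_U=t_U$ and
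$$
\begin{aligned}
p_T&=\langle H(T|UA)\rangle,& p_Y&=\langle H(Y|UTVB)\rangle,& p_V&=\langle H(V|UTY)\rangle,\\
p_G&=\langle H(G|UTYVB)\rangle,& p_Z&=\langle H(Z|UTYVGB)\rangle.
\end{aligned}
$$
We also use $p_T'=\langle H(T|U)\rangle\ge p_T$ and $p_Y'=\langle H(Y|UTA)\rangle\ge p_Y$. Let $\Theta$ be a further hash of $V^n$ with $\langle H(V|UT)\rangle-p_V$ bits.

Choose all hash maps independently at random. By Lemma 5, some realization has all of the following properties. We fix it.

- **(H1)** Each $L^n$ can be decoded from $J_L$ and $(L^-)^n$ with error probability $o(1)$.
- **(H2)** Whenever one of $a_L,p_L,p_L'$ is defined as $\langle H(L|C)\rangle$, the prefix of $J_L$ of that length is nearly uniform given $(C^n,\xi)$.
- **(H3)** The first $p_V$ bits of $J_V$, together with $\Theta$, are nearly uniform given $(U^n,T^n)$.

Let $g_L$ be the map of Lemma 6 for $C=(X,L^-)$ and $\Sigma=\Sigma_L$.

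### C. Coding Scheme and Rate Analysis

We temporarily allow public randomness, known to everyone.

*One layer.* Layer $L$ uses a public uniform string $F_L$ of $a_L$ bits, a key $Q_L$ of $t_L-p_L$ bits, and a sampling string $\Omega_L$. Its *mask* is $(0^{p_L},Q_L)$. The encoder proceeds as follows.

1. It sets $\Sigma_L$ to the XOR of $F_L$ and the first $a_L$ bits of the mask.
2. It computes $L^n=g_L((X,L^-)^n,\Sigma_L,\Omega_L)$ and the hash $J_L$.
3. It lets $N_L$ be the last $t_L-a_L$ bits of $J_L\oplus(0^{p_L},Q_L)$.

Write $\tilde J_L=(F_L,N_L)$. A decoder removes the mask from $\tilde J_L$ and applies the decoding map of (H1).

For $L\in\{T,Y\}$, split $Q_L=(Q_L',Q_L'')$ with $|Q_L'|=p_L'-p_L$. For $n\ge2/\epsilon$, the length of each string below, divided by $n$, is within $3\epsilon$ of its stated *nominal rate*:
$$
\begin{aligned}
N_L&:\ I(X;L|L^-),& \Theta&:\ I(V;Y|UT),\\
Q_T'&:\ I(T;A|U),& Q_T'',\,Q_V&:\ 0,\\
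Q_Y'&:\ I(Y;VB|UT)-I(Y;A|UT),& Q_Y''&:\ I(Y;A|UT),\\
Q_G&:\ I(G;B|UTYV),& Q_Z&:\ I(Z;B|UTYVG).
\end{aligned}
$$
Moreover, $|N_L|\ge nI(X;L|L^-)$.

*Messages.* Let $s=\{I(X;VGZ|UTY)-R_2\}^+$ be the refinement rate that does not fit in $M_2$. By (3c), $s\le I(X;VG|UTY)$. Let $Q_0$ be a key of $\lfloor ns\rfloor$ bits.

Each block puts $N_U,N_T,N_Y$ in $M_1$. It also puts there the XOR of $Q_0$ and the first $|Q_0|$ bits of $(N_V,N_G)$, which we call the *padded overflow*. The rest of $(N_V,N_G,N_Z)$ goes in $M_2$. By (3a) and (3b), the message rates are at most $R_1+O(\epsilon)$ and $R_2+O(\epsilon)$.

*Keys.* Each block takes $Q_T,Q_Y'',Q_V,Q_0$, the six sampling strings, and a string $E_1$ from unused bits of $K_1$. It takes a string $E_2$ from unused bits of $K_2$. Their lengths are
$$|E_1|=\lceil n(r_1-I(TY;A|U)-s+20\epsilon)\rceil,\qquad |E_2|=\lceil nr_2\rceil .$$
The first length is positive by (3d) and (3g).

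The remaining keys are borrowed. A block *exports* the string
$$S=(Q_T',Q_0,\Theta).$$
Block $b$ *imports* the export $S_{b+1}$ of the next block, which we write as $S^+=(Q_T'^+,Q_0^+,\Theta^+)$. The last import $S_{\ell+1}$ consists of unused bits of $K_1$. Each block forms the *pool*
$$(Q_T'^+,\ Q_0^+,\ E_1,\ \Theta^+,\ E_2)\tag{6}$$
and reads $Q_Y',Q_G,Q_Z$ consecutively from its beginning.

Apart from the slack $20\epsilon$, the first three entries of (6) have total nominal rate $r_1-I(Y;A|UT)$. We also have $I(Y;VB|UT)-I(V;Y|UT)=I(Y;B|UTV)$. Therefore:

- by (3i), $Q_Y'$ lies within the first three entries;
- by (3e), $(Q_Y',Q_G)$ lies within the first four entries;
- by (3f), $(Q_Y',Q_G,Q_Z)$ lies within the pool.

Each comparison involves at most six deviations of size $3\epsilon$, which the slack absorbs. The key rates are at most $r_1+O(\epsilon)+O(1/\ell)$ and $r_2+o(1)$.

*Feasibility.* In every block, the keys of the layers $U,T,Y,V$ are segments of $K_1$. Thus $f_1$ can compute these layers in all blocks, then every $\Theta$, and then every $G^n$ and $N_G$. It never needs $K_2$. The encoder $f_2$ repeats this computation and adds the layer $Z$.

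The first decoder decodes $U,T,Y$. The second decoder decodes $U,T,Y,V$ in all blocks, computes every $\Theta$ and hence every pool, and then decodes $G$ and $Z$.

### D. Analysis of One Block

For now, let the disclosures be generated from the encoders' sequences $Y^n,Z^n$. Let $\Gamma_1$ consist of a block's strings $F_L$ and its part of $M_1$. Let $\Gamma_2$ consist of $\Gamma_1$ and the block's part of $M_2$. Call a block *isolated* if its import is uniform and independent of its other inputs.

**Lemma 7.** In an isolated block:

- (a) each layer is decoded correctly with probability $1-o(1)$ when the correct key and earlier layers are supplied;
- (b) $S$ is nearly uniform given $\Gamma_2$;
- (c) $\Phi_2(\iota,\Gamma_2,S,B^{\iota-1})\ge\Phi_2(UTV)-o(1)$;
- (d) $(\Gamma_1,A^n)$ is nearly independent of $S^+$;
- (e) $\Phi_1(\iota,\Gamma_1,S^+,A^{\iota-1})\ge\Phi_1(U)-o(1)$.

*Proof.* In an isolated block, the keys $Q_L$ and $Q_0$ are independent and uniform. Because the $F_L$ are uniform, the seeds are uniform and independent of each other, the source, the sampling strings, the keys and the pool.

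Apply Lemma 6 to the six layers in turn. The joint law of the sequences and seeds is close to the one in which the sequences are i.i.d. and each $\Sigma_L$ is the prefix of $J_L$. The strings $F_L,N_L,\Gamma_1,\Gamma_2,S$ are fixed functions of the sequences, seeds and keys.

Hence, omitting the sampling strings, the block is close to a *reference block*. In it the sequences are i.i.d., the keys and the pool are independent of them, and
$$\tilde J_L=J_L\oplus(0^{p_L},Q_L).$$
Each assertion may be checked in either block. Part (a) follows from (H1).

*Part (c).* Apply (H2) successively to the prefixes of lengths $p_Y,p_G,p_Z$. The other bits of those three hashes are covered by independent keys. So, in the reference block,
$$(\tilde J_Y,\tilde J_G,\tilde J_Z)\text{ is nearly uniform given }(U^n,T^n,V^n,B^n,\xi,Q_T,Q_V,Q_0).\tag{7}$$
The pair $(\Gamma_2,S)$ is a function of the three strings in (7) and of $(U^n,T^n,V^n,Q_T,Q_V,Q_0)$. Thus the payoff in (c) is at least
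$$\Phi_2(\iota,U^n,T^n,V^n,B^{\iota-1})-o(1)=\Phi_2(UTV)-o(1),$$
where the equality holds because the sequences are i.i.d.

*Part (b).* By (H2) for $p_T'$, the pair $(\tilde J_T,Q_T')$ is nearly uniform given $U^n$. Indeed, $Q_T'$ is added to nearly uniform bits, and the tail is covered by $Q_T''$. By (H3), $(\tilde J_V,\Theta)$ is nearly uniform given $(U^n,T^n,Q_T,Q_0)$. Together with (7), this shows that
$$(\tilde J_T,\tilde J_Y,\tilde J_V,\tilde J_G,\tilde J_Z,S)$$
is nearly uniform given $U^n$. Adding $Q_0$ to the overflow bits is a bijection of this tuple that fixes $S$. The resulting tuple, together with the function $\tilde J_U$ of $U^n$, is $(\Gamma_2,S)$. This proves (b).

*Parts (d) and (e).* By (H2) for $p_T$ and $p_Y'$, the same reasoning gives
$$(\tilde J_T,\tilde J_Y,Q_Y')\text{ is nearly uniform given }(U^n,\tilde J_U,A^n,\xi).\tag{8}$$
Return to the isolated block. In (8), replace $\xi$ by $(\iota,X_\iota,Y_\iota)$. Then no variable in (8) depends on $F_V,F_G,F_Z,Q_0$ or on the pool outside $Q_Y'$. The overflow bits do not depend on $Q_0$ either. So $F_V,F_G,F_Z$, the rest of the pool, and the padded overflow are jointly uniform and independent of the variables in (8).

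It follows that $S^+$ and all of $\Gamma_1$ except $\tilde J_U$ are jointly nearly uniform given $(U^n,\tilde J_U,A^n,\iota,X_\iota,Y_\iota)$. This proves (d). In the reference block it also bounds the payoff in (e) below by
$$\Phi_1(\iota,U^n,A^{\iota-1})-o(1)=\Phi_1(U)-o(1).\qquad ∎$$

### E. Payoff Analysis of the Chain

Each block is a fixed function of its import and its own inputs, including the disclosure noise. The own inputs are independent across blocks. Hence we have the exact Markov chain
$$(\text{blocks }1,\dots,b-1)\;-\;S_b\;-\;(\text{blocks }b,\dots,\ell).\tag{9}$$

*Eve 2.* Let $\Gamma_{2,>b}$ collect $\Gamma_2$ over the blocks after $b$. We claim that $S_{b+1}$ is nearly uniform given $\Gamma_{2,>b}$. This is true for $b=\ell$. If it holds for $b$, then block $b$ is close to an isolated block and nearly independent of $\Gamma_{2,>b}$. Lemma 7(b) then gives the claim for $b-1$.

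Consider Eve 2 during block $b$, and give her $S_b$. By (9), all earlier blocks become useless to her. Discarding $\Gamma_{2,>b}$ changes the payoff by $o(1)$. By Lemma 7(c), the payoff in this block is at least $\Pi_2-o(1)$.

*Eve 1.* Let $\Lambda_b$ be the pair $(\Gamma_1,A^n)$ of block $b$. Every block is close to an isolated one. So Lemma 7(d) and (9) show that $\Lambda_b$ is nearly independent of the collection of later blocks. By forward induction, $(\Lambda_1,\dots,\Lambda_{b-1})$ is nearly independent of blocks $b,\dots,\ell$.

During block $b$, we may therefore discard Eve 1's observations of earlier blocks at cost $o(1)$. Give her $S_{b+1}$. By (9), all later blocks become useless to her. By Lemma 7(e), the payoff in this block is at least $\Pi_1-o(1)$.

*Decoding.* There are $6\ell$ decoding steps. At the first incorrect step, the key and the earlier layers are correct. By Lemma 7(a), the probability of any error is $o(1)$. Replacing the encoders' sequences by the decoded ones, in both the payoffs and the disclosures, thus changes the payoffs by $o(1)$.

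*Removing the public randomness.* The public randomness is uniform on a finite set, and each of its values defines a code as in Definition 1. Both eavesdroppers were given this value, so the payoffs above are the averages of the payoffs of these codes. Concatenate one copy of each code, with independent keys. The result is a deterministic code with the same rates and exactly these average payoffs.

Letting $n\to\infty$, then $\ell\to\infty$ and $\epsilon\to0$, proves $\mathcal S^{\rm in}\subseteq\mathcal S$. ∎

## V. Converse Proof of Theorem 1

### A. Single-Letter Bounds

Fix a code. Put $M=(M_1,M_2)$, $K=(K_1,K_2)$ and
$$U_i=(M_1,A^{i-1}),\qquad V_i=(M_2,W_2^{i-1}),\qquad G=K_1 .$$
Then $Y_i$ is a function of $(U_i,K_1)$, and $Z_i$ is a function of $(U_i,V_i,K)$. The independence of the disclosure noise gives the Markov chains
$$X_i-(M_1,K_1,X^{i-1})-A^{i-1},\qquad X_i-(M,K,X^{i-1})-B^{i-1}.\tag{10}$$

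*Message rates.* Since the source is memoryless and independent of the keys, (10) gives
$$
\begin{aligned}
nR_1&\ge I(X^n;M_1|K_1)=\sum_iI(X_i;M_1K_1X^{i-1})\ge\sum_iI(X_i;U_iY_i),\\
n(R_1+R_2)&\ge I(X^n;M|K)=\sum_iI(X_i;MKX^{i-1})\ge\sum_iI(X_i;U_iY_iV_iGZ_i).
\end{aligned}
$$

The key $K_2$ is independent of $(X^n,K_1,M_1,A^n)$. Hence
$$nR_2\ge I(X^n;M_2K_2|M_1K_1)=\sum_i\big[H(X_i|M_1K_1X^{i-1})-H(X_i|MKX^{i-1})\big].$$
If $W_0=X$, the first entropy is at least $H(X_i|U_iY_iV_iG)$. By (10), the second is at most $H(X_i|U_iY_iV_iGZ_i)$. In this case, therefore,
$$nR_2\ge\sum_iI(X_i;Z_i|U_iY_iV_iG).$$

*Key rates.* The chain rule gives
$$
\begin{aligned}
nr_1&\ge I(K_1;A^n|M_1)=\sum_iI(K_1;A_i|U_i)\ge\sum_iI(Y_i;A_i|U_i),\\
nr_1&\ge I(K_1;B^n|M)=\sum_iI(Y_iG;B_i|U_iV_i),\\
n(r_1+r_2)&\ge I(K;B^n|M)\ge\sum_iI(Y_iGZ_i;B_i|U_iV_i).
\end{aligned}\tag{11}
$$

*The mixed constraint.* Using the independence of $K_2$ again,
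$$
\begin{aligned}
n(r_1+R_2)&\ge I(K_1M_2;A^n|M_1K_2)=I(KM_2;A^n|M_1)\\
&=\sum_iI(KM_2;A_i|U_i)\ge\sum_iI(Y_iV_iGZ_i;A_i|U_i).
\end{aligned}
$$
The last step holds because $W_2^{i-1}$ is generated from $(M,K)$ by independent noise, so $A_i-(K,M_2,U_i)-W_2^{i-1}$ is a Markov chain.

Now set $U=(\iota,U_\iota)$, $V=V_\iota$ and $(X,Y,Z,B)=(X_\iota,Y_\iota,Z_\iota,B_\iota)$. Then $X\sim P$ is independent of $\iota$, and $B$ is generated from $(X,Y,Z)$ as required. The inequalities above become (2a)–(2g), and Definition 2 gives (2h).

### B. Cardinality Bounds

By Carathéodory's theorem, a finite mixture can be reweighted onto $d+1$ of its components while preserving $d$ averages. We apply this three times.

1. Reweight $U$, preserving $P$ and the nine right-hand sides in (2).
2. For each $u$, reweight $V$. Preserve $P_{XY|U=u}$ and the contributions of $u$ to six quantities: $H(X|UYVGZ)$, $H(A|UYVGZ)$, $\Phi_2(UV)$, and the right-hand sides of (2c), (2e), (2f).
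3. For each $(u,v)$, reweight $G$. Preserve $P_{XYZ|U=u,V=v}$ and the contributions of $(u,v)$ to five quantities: $H(X|UYVG)$, $H(B|UYVG)$, $H(X|UYVGZ)$, $H(A|UYVGZ)$ and $H(B|UYVGZ)$.

In (2), $V$ occurs only together with $U$, and $G$ only together with $UV$, so their labels can be reused. This gives the stated cardinalities. By compactness and continuity, $\mathcal S^{\rm out}$ is closed. Hence it contains $\mathcal S$. ∎

## VI. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Take a tuple and a distribution satisfying (2). By Theorem 1, it suffices to satisfy (3).

In cases (i) and (ii), let $T$ be constant. Since $W_1=Y$,
$$I(Y;VB|U)=H(Y|U)=I(Y;A|U),$$
so (3i) is (2d). Only (3c) and (3g) remain to be checked. In case (i), (3c) is (2c). Also $A=(X,Y)$, so
$$I(YVGZ;A|U)=I(Y;A|U)+I(X;VGZ|UY),$$
and (3g) is (2g). In case (ii), both follow from $R_2\ge H(X)$ and (2d).

In case (iii), let $T$ be the variable $V$ of (2), and let the variable $V$ of (3) be constant. Constraints (3a)–(3c) are automatic. Since $A$ is generated from $Y$ alone, $I(TY;A|U)=I(Y;A|U)$. This gives (3d), and then (3g). Constraints (3e), (3f), (3h) are (2e), (2f), (2h). Finally, (3i) reads $r_1\ge I(Y;B|UT)$, which follows from (2e). ∎

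### B. Proof of Theorem 3

*The example.* Let $(X,Y,V)$ be a uniformly random permutation of $(1,2,3)$, and let $Z=X$. To our recollection, three distinct ternary symbols also serve as an example in [5].

Let $\mu_v$ be the law of $(X,Y,Z)$ given $V=v$, and let $\mathcal Q$ be the convex hull of $\mu_1,\mu_2,\mu_3$. Let $\pi_2$ enforce $\mathcal Q$. Let $\pi_1$ enforce the set of laws under which $X$ is uniform. With $U$ constant, both payoffs equal 2, and
$$I(Y;A)=\log3-1<1,\qquad I(Y;B|V)=I(YZ;B|V)=1 .$$
So the tuple satisfies (5).

Suppose that it lies in $\mathcal S$. Then there is a sequence of codes with $r_1\le1+o(1)$, $r_2=o(1)$ and both payoffs tending to 2. Below, $o(1)$ is along this sequence. For each code, write $(X,Y,Z)=(X_\iota,Y_\iota,Z_\iota)$ and
$$E=(\iota,M,B^{\iota-1}),\qquad T=(\iota,M_1,Y^{\iota-1}).$$
We show that the first decoder learns almost all of the source, although its key is too short to hide the source from Eve 1.

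*Step 1: Eve 2's posterior is near a vertex of $\mathcal Q$.* The posterior $P_{XYZ|E}$ is a random point of a compact simplex. Pass to a subsequence along which its law converges weakly. Since the second payoff tends to 2, the limit is supported on $\mathcal Q$.

By (11), $I(X;Z|E)\le r_1+r_2\le1+o(1)$. Every law in $\mathcal Q$ has $I(X;Z)=H(X)\ge1$. By strict concavity of entropy, equality holds only at the three vertices. So the limit is supported on the vertices.

Let $\nu_i$ index the vertex nearest to Eve 2's posterior at time $i$. It is a function of $(M,B^{i-1})$. With $\nu=\nu_\iota$, we have $P_{XYZ|E}-\mu_\nu\to0$ in probability. In particular,
$$\Pr\big[\{X,Y,\nu\}=[3]\big]\to1,\qquad H(Y|E)\to1,\qquad H(Y|XE)\to0 .\tag{12}$$

*Step 2: Eve 2 nearly knows the past of $Y$.* Let $D_i=0$ if $\{X_i,Y_i,\nu_i\}=[3]$, and $D_i=Y_i$ otherwise. By (12), $H(D^n)/n\le H(D_\iota)=o(1)$. The sequence $Y^{i-1}$ is a function of $(M,B^{i-1},D^n)$. Therefore
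$$I(X;T|E)\le\frac1n\sum_iI(B_i;D^n|M,B^{i-1})\le\frac1nH(D^n)=o(1).$$
Using (12) again,
$$I(Y;T|E)\le I(X;T|E)+H(Y|XE)=o(1).\tag{13}$$

*Step 3: the first decoder nearly knows $\nu$.* Since $Y^n$ is a function of $(M_1,K_1)$,
$$H(Y|T)=\tfrac1nH(Y^n|M_1)\le1+o(1).\tag{14}$$
By (12)–(14),
$$I(Y;E|T)=H(Y|T)-H(Y|E)+I(Y;T|E)=o(1).$$
By Pinsker's inequality, both $P_{Y|T}$ and $P_{Y|E}$ are at expected total variation distance $o(1)$ from $P_{Y|TE}$. The law $P_{Y|E}$ approaches the uniform law on $[3]\setminus\{\nu\}$. So, with probability tending to one, $\nu$ is the unique least likely symbol under $P_{Y|T}$. By (12) and Fano's inequality, $H(X|TY)=o(1)$.

*Step 4: contradiction.* From (14) and Step 3,
$$\tfrac1nH(X^n|M_1)\le\tfrac1nH(Y^n|M_1)+H(X|TY)\le1+o(1).$$
But the first payoff tends to 2, so Eve 1's posterior of $X$ tends to the uniform law in probability. Hence
$$\tfrac1nH(X^n|M_1)=H(X|\iota,M_1,X^{\iota-1})\to\log3>1 .$$
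This is a contradiction. ∎

## VII. Conclusion

For deterministic codes in which both encoders know the first key, we strengthened the causal disclosure outer bound of Wu, Bai and Zhou. In the three cases of Theorem 2, which include full disclosure at all rates, no further improvement is possible. When the source is disclosed and the coarse reconstruction is hidden, even the strengthened bound can be loose.

We have not determined the region in that last setting. Also open are the rate ranges not covered by Theorem 2 when the source is hidden or disclosed noisily, the model in which $f_2$ lacks $K_1$, and systems with more than two layers.

## References

[1] Z. Wu, L. Bai and L. Zhou, "Successive refinement of Shannon cipher system under maximal leakage," arXiv:2308.07203.

[2] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, pp. 656–715, 1949.

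[3] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, vol. 43, no. 3, pp. 827–835, 1997.

[4] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014. arXiv:1305.3905.

[5] P. Cuff, "Secrecy in cascade networks," arXiv:1411.0060.

[6] S. Satpathy and P. Cuff, "Secure cascade channel synthesis," arXiv:1506.00194.

[7] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730.

[8] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. I. Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

[9] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," arXiv:1001.2327.

[10] O. Gossner, P. Hernández and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, no. 6, 2006.

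[11] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[12] M. Gastpar and E. Sula, "Relaxed Wyner's common information," in *Proc. IEEE Information Theory Workshop*, 2019.
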